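\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection}{0.5em}{}[.]

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ku}{k_{\mathrm{u}}}
\newcommand{\kv}{k_{\mathrm{v}}}
\newcommand{\kuw}{k_{\mathrm{u}}^{\mathrm{wave}}}
\newcommand{\kvw}{k_{\mathrm{v}}^{\mathrm{wave}}}
\newcommand{\Lreg}{\mathcal{L}_{\mathrm{reg}}}

\begin{document}

\title{Covariance models for the wave equation from d'Alembert's formula. A short proof of the stationary and radial cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
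In this article, we give a short proof of the closed form covariance kernels found by Henderson, Noble and Roustant for the three dimensional wave equation with random initial conditions. The convolution of two Green's functions solves the one dimensional wave equation in its two time variables, so d'Alembert's formula gives its value. Read in polar coordinates, this classical identity is the stationary kernel. Tested on a radial function, it yields the radial kernels, truncated or not. The proof uses no Fourier transform and evaluates no spherical mean other than that of a constant. We also reprove the same authors' point source limits and $L^p$ error bounds, correcting one normalizing factor.
\end{abstract}

{\footnotesize Keywords: wave equation, covariance kernels, d'Alembert's formula, spherical means, marginal likelihood, multilateration.}

\section{Introduction}
When data come from a linear partial differential equation, a Gaussian process prior can be chosen so that every prediction solves that equation. For an evolution equation, it is enough to put a prior on the initial conditions and let it evolve. The drawback is that the resulting covariance kernel is a multiple integral, which has to be evaluated for every pair of observations.

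For the wave equation in $\R^3$, Henderson, Noble and Roustant \cite{hnr} showed how to simplify this integral when the initial prior is stationary, and how to remove the convolutions when it is radially symmetric, with or without compact support (\cite{hnr}, Propositions 3.2 to 3.4). Their article has no statement labelled as a theorem, and we regard these formulas as its main result. So that nothing depends on this reading, we also treat the four other propositions proved there, on point sources and error bounds (\cite{hnr}, Propositions 3.5 to 3.8).

Our argument is as follows. Let $F_t$ be the Green's function and $c$ the wave speed. Differentiating $F_t*F_{t'}$ twice in $t$, or twice in $t'$, gives the same result $c^2\Delta(F_t*F_{t'})$. By d'Alembert's formula,
\begin{equation*}
F_t*F_{t'}=\frac12\int_{t-t'}^{t+t'}F_s\,ds
\end{equation*}
(Proposition \ref{prop:product}). Each $F_s$ is a uniform measure on a sphere, so the right hand side is a spherical shell written in polar coordinates. This is the stationary formula (Proposition \ref{prop:stat}). Moreover, integrating a radial function against $F_s$ just multiplies its value at radius $c|s|$ by $s$. Testing both sides on such a function therefore gives the radial formulas (Propositions \ref{prop:radial} and \ref{prop:compact}).

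\paragraph{Related literature}
The general wave kernels were introduced in \cite{hnr_bernoulli}. Other Gaussian process models for wave propagation may be found in \cite{harkonen,li,sundstrom}.

In \cite{hnr}, the stationary and radial formulas have separate proofs. The first is a Fourier inversion, which involves a rotation, an angular integral, conditionally convergent Dirichlet integrals and a discussion of signs. The second involves another rotation and another angular integral, followed by a special treatment of the times $t=0$ and $t'=0$.

The density of $F_t*F_{t'}$ had been computed earlier by Hu, Huang and Nualart (\cite{hhn}, Lemma 7.1), whose proof is the simplest previous one that we know. They reduce the problem by rotation invariance to the length of a sum of two random vectors, freeze one vector, apply the law of cosines, change variables in the angular integral, and convert the law of the length back into a density on $\R^3$. Foschi (\cite{foschi}, Lemma 2.2) treats equal radii with a similar angular integral. Of these steps, we keep only the final use of polar coordinates. The others are replaced by the defining property of $F_t$ and d'Alembert's formula. For this one density the saving over \cite{hhn} is modest, as their proof is already short. The larger saving is for the result as a whole, where one identity replaces all the angular computations.

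The product formula itself is not new. The use of d'Alembert's formula on spherical means goes back to Poisson (see \cite{evans}, Section 2.4.1), and also underlies the familiar reduction of radial waves to one dimension recalled in \cite{hnr}, Remark 3.3. The symmetry between the two times is that of \'Asgeirsson's mean value theorem \cite{asgeirsson}. The formula is the three dimensional case of John's identity for iterated spherical means \cite{john}, and an integrated form of the addition law for operator sine functions \cite{travis_webb}. Balan and Stephenson (\cite{balan}, Lemma 2.1) recently stated it in the form above in dimensions one and two, with a proof by Fourier transform. Our contribution is to read all the closed forms of \cite{hnr} off this one identity. For the point source limits and the error bounds, our proofs streamline those of \cite{hnr} and we claim no new method.

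\paragraph{Organization of the paper}
Section \ref{sec:background} recalls what we need from Gaussian process regression. Section \ref{sec:wave} contains the statements, and Section \ref{sec:conclusion} a few closing comments. The proofs are in the appendix. None of them relies on a result of \cite{hnr} or \cite{hnr_bernoulli}.

\paragraph{Notations}
The unit sphere of $\R^3$ is $S$, its generic point is $\gamma$ and its area element is $d\Omega$. We write $\langle\mu,\psi\rangle=\int\psi\,d\mu$, and $z=(x,t)$, $z'=(x',t')$ for points of $\R^3\times\R$. Integrals $\int_a^b$ are oriented, and $\sgn(0)=0$.

\section{Background on Gaussian process regression}\label{sec:background}
A centered Gaussian process is specified by its covariance kernel $k$. Suppose that it is observed at points $z_1,\dots,z_n$, with independent Gaussian errors of variance $\lambda>0$. Let $W\in\R^n$ be the vector of observations and $K=(k(z_i,z_j))_{i,j}$. Up to an additive constant and a factor $2$, the negative log marginal likelihood is (\cite{gpml}, Chapter 5)
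\begin{equation}\label{eq:likelihood}
\mathcal{L}=W^T(K+\lambda I_n)^{-1}W+\log\det(K+\lambda I_n).
\end{equation}
Unknown parameters of $k$, such as the position of a source, are estimated by minimizing \eqref{eq:likelihood}. The matrix $K$ is rebuilt for each trial value, which is why closed forms for $k$ matter.

\section{Covariance models for the 3D wave equation}\label{sec:wave}

\subsection{The Green's function and its product formula}
Fix $c>0$. For $t\in\R$, let $F_t$ be the uniform measure of total mass $t$ on the sphere of center $0$ and radius $c|t|$:
\begin{equation}\label{eq:Ft}
\langle F_t,\psi\rangle=t\int_S\psi(ct\gamma)\frac{d\Omega}{4\pi}.
\end{equation}
It is odd in $t$ and invariant under orthogonal maps, in particular under $y\mapsto-y$. Set $\dot F_t=\partial_tF_t$. The family $(F_t)$ is the Green's function of the wave equation, which means that, when tested on smooth functions,
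\begin{equation}\label{eq:green}
\partial_t^2F_t=c^2\Delta F_t,\qquad F_0=0,\qquad \dot F_0=\delta_0.
\end{equation}
The short verification is recalled in Section \ref{app:facts}. Thus $w=F_t*v_0+\dot F_t*u_0$ is the wave with initial position $u_0$ and initial speed $v_0$.

\begin{proposition}[Product formula]\label{prop:product}
For all $t,t'\in\R$ and every locally bounded Borel function $\psi$ on $\R^3$,
\begin{equation}\label{eq:product}
\langle F_t*F_{t'},\psi\rangle=\frac12\int_{t-t'}^{t+t'}\langle F_s,\psi\rangle\,ds.
\end{equation}
\end{proposition}

\subsection{Closed forms for the wave kernels}
\subsubsection{General kernels}
Given kernels $\ku$ and $\kv$ on $\R^3\times\R^3$, the objects studied in \cite{hnr} are
\begin{align}
\kvw(z,z')&=[(F_t\otimes F_{t'})*\kv](x,x'),\label{eq:kv}\\
\kuw(z,z')&=[(\dot F_t\otimes\dot F_{t'})*\ku](x,x')=\partial_t\partial_{t'}[(F_t\otimes F_{t'})*\ku](x,x').\label{eq:ku}
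\end{align}
Their sum is the covariance of $w$ when $u_0$ and $v_0$ are independent centered Gaussian processes with kernels $\ku$ and $\kv$, and with $C^1$ and continuous paths respectively (\cite{hnr_bernoulli}, Proposition 4.1). This interpretation is only motivation here: the statements below are identities for \eqref{eq:kv} and \eqref{eq:ku}, and they do not require positive semidefiniteness.

\subsubsection{Stationary initial conditions}
The first consequence of \eqref{eq:product} is obtained by letting the spheres on its right hand side sweep out a shell.

\begin{proposition}[\cite{hnr}, Proposition 3.2]\label{prop:stat}
Let $t,t'\in\R$.\\
(i) If $\kv(x,x')=k_S(x-x')$ with $k_S$ continuous, then
\begin{equation}\label{eq:stat_kernel}
\kvw(z,z')=(F_t*F_{t'}*k_S)(x-x').
\end{equation}
(ii) The measure $F_t*F_{t'}$ has the Lebesgue density
\begin{equation}\label{eq:density}
h\longmapsto\frac{\sgn(t)\sgn(t')}{8\pi c^2|h|}\,\ind_{[R_1,R_2]}(|h|),\qquad R_1=c\big||t|-|t'|\big|,\quad R_2=c(|t|+|t'|).
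\end{equation}
\end{proposition}

\subsubsection{Radially symmetric initial conditions}
The second consequence is obtained by taking $\psi$ radial. Fix a center $x_0$, write $r=|x-x_0|$ and $r'=|x'-x_0|$, and suppose that
\begin{equation*}
\kv(x,x')=\kv^0(r^2,r'^2),\qquad \ku(x,x')=\ku^0(r^2,r'^2).
\end{equation*}

\begin{proposition}[\cite{hnr}, Proposition 3.3]\label{prop:radial}
Let $\kv^0$ be Borel and locally bounded on $[0,\infty)^2$, and let $\ku^0$ be continuous there. Let $K_{\mathrm v}(a,a')$ be the integral of $\kv^0$ over $[0,a]\times[0,a']$. For all $t,t'\in\R$ and $r,r'>0$,
\begin{align}
\kvw(z,z')&=\frac{\sgn(tt')}{16c^2rr'}\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'K_{\mathrm v}\big((r+\varepsilon c|t|)^2,(r'+\varepsilon'c|t'|)^2\big),\label{eq:radial_v}\\
\kuw(z,z')&=\frac{1}{4rr'}\sum_{\varepsilon,\varepsilon'=\pm1}(r+\varepsilon c|t|)(r'+\varepsilon'c|t'|)\nonumber\\
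&\hspace{3.5cm}\times\ku^0\big((r+\varepsilon c|t|)^2,(r'+\varepsilon'c|t'|)^2\big).\label{eq:radial_u}
\end{align}
\end{proposition}

At $rr'=0$ the right hand sides take the form $0/0$, here as in \cite{hnr}, and are read as limits wherever the kernels are continuous. No special formula is needed at the center, since \eqref{eq:Ft} gives $(F_t*g)(x_0)=tf(c^2t^2)$ directly for $g=f(|\cdot-x_0|^2)$.

\subsubsection{Compactly supported initial conditions}
Proposition \ref{prop:radial} allows $\kv^0$ to be discontinuous, so it contains the truncated kernels used in the experiments of \cite{hnr}.

\begin{proposition}[\cite{hnr}, Proposition 3.4]\label{prop:compact}
Let $R_{\mathrm u},R_{\mathrm v}>0$, and let $\chi$ be a continuous function on $[0,\infty)$ which vanishes on $[1,\infty)$. In Proposition \ref{prop:radial}, multiply $\kv$ by $\ind_{[0,R_{\mathrm v}]}(r)\ind_{[0,R_{\mathrm v}]}(r')$ and $\ku$ by $\chi(r/R_{\mathrm u})\chi(r'/R_{\mathrm u})$. The resulting wave kernels are given by \eqref{eq:radial_v} and \eqref{eq:radial_u}, with $K_{\mathrm v}(a,a')$ and $\ku^0(a,a')$ replaced respectively by
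\begin{equation}\label{eq:truncated}
K_{\mathrm v}\big(\min(a,R_{\mathrm v}^2),\min(a',R_{\mathrm v}^2)\big)\quad\text{and}\quad \ku^0(a,a')\,\chi(\sqrt a/R_{\mathrm u})\,\chi(\sqrt{a'}/R_{\mathrm u}).
\end{equation}
\end{proposition}

\subsection{The point source limit}
\subsubsection{Limit of the kernel}
When the prior on $v_0$ concentrates at a point, the wave kernel tends to a tensor product.

\begin{proposition}[\cite{hnr}, Proposition 3.5]\label{prop:point}
Let $k$ be continuous on $\R^3\times\R^3$. Let $B=B(x_0,R)$, of volume $|B|$, and set $k^R_{x_0}=k\,\ind_{B\times B}/|B|^2$. For all $t,t'\in\R$, the function $(F_t\otimes F_{t'})*k^R_{x_0}$ is integrable, and so defines an absolutely continuous Radon measure. Against every $\psi\in C_c(\R^3\times\R^3)$,
\begin{equation}
(F_t\otimes F_{t'})*k^R_{x_0}\xrightarrow[R\to0]{}k(x_0,x_0)\,(\tau_{x_0}F_t)\otimes(\tau_{x_0}F_{t'}),
\end{equation}
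where $\tau_{x_0}F_t$ is the image of $F_t$ under $y\mapsto x_0+y$.
\end{proposition}

\subsubsection{Limits of the regularized likelihood}
This limit motivates the following rank one model of \cite{hnr}. Let $\varphi$ be a smooth radial mollifier, positive on the open unit ball and zero elsewhere. Fix $R>0$ and put $\varphi_R=R^{-3}\varphi(\cdot/R)$ and $f^R_t=F_t*\varphi_R$. A source at $x_0$ produces at the sensors $x_1,\dots,x_q$ the signal
\begin{equation*}
I_{x_0}(t)=\big(f_t^R(x_1-x_0),\dots,f_t^R(x_q-x_0)\big),\qquad t\in[0,T].
\end{equation*}
Its samples at $N$ times $t_1,\dots,t_N\in[0,T]$ form a vector $G_{x_0}\in\R^n$, with $n=qN$. The true source is at $x_0^*$, and we set $I_{\mathrm w}=I_{x_0^*}$ and $W=G_{x_0^*}$. The regularized likelihood $\Lreg(x_0,\lambda)$ is \eqref{eq:likelihood} with $K=G_{x_0}G_{x_0}^T$. Define the correlations
\begin{equation*}
\varrho(x_0)=\frac{\langle G_{x_0},W\rangle_{\R^n}}{\|G_{x_0}\|\,\|W\|},\qquad
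\varrho_\infty(x_0)=\frac{\langle I_{x_0},I_{\mathrm w}\rangle_{L^2}}{\|I_{x_0}\|_{L^2}\|I_{\mathrm w}\|_{L^2}},
\end{equation*}
where $L^2=L^2([0,T],\R^q)$. Each is set to $0$ when its denominator vanishes.

\begin{proposition}[\cite{hnr}, Propositions 3.6 and 3.7]\label{prop:lik}
(i) For every $x_0\in\R^3$, as $\lambda\to0$,
\begin{equation}
\lambda\Lreg(x_0,\lambda)=\|W\|^2\big(1-\varrho(x_0)^2\big)+O(\lambda|\log\lambda|).
\end{equation}
For each $\varepsilon>0$, the remainder is uniform on $\{x_0:\|G_{x_0}\|^2>\varepsilon\}$.\\
(ii) Let $t_j=T(j-1)/(N-1)$ and $\lambda>0$. If $I_{\mathrm w}$ and $I_{x_0}$ are nonzero in $L^2$, then
\begin{equation}\label{eq:limit_N}
\frac{\lambda}{N}\Lreg(x_0,\lambda)\xrightarrow[N\to\infty]{}\frac1T\|I_{\mathrm w}\|_{L^2}^2\big(1-\varrho_\infty(x_0)^2\big)+q\lambda\log\lambda.
\end{equation}
\end{proposition}

\begin{remark}
The factor $1/T$ in \eqref{eq:limit_N} is missing from \cite{hnr}, Proposition 3.7. It arises because averages of equally spaced samples converge to $T^{-1}\int_0^T$. The printed statement is recovered when $T=1$, or when $L^2$ is defined with the measure $dt/T$. The minimizers in $x_0$ are the same either way.
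\end{remark}

\subsubsection{Location of the source}
The link with multilateration is drawn in \cite{hnr} through a discussion of these limits. For \eqref{eq:limit_N}, it can be stated precisely as follows.

\begin{proposition}\label{prop:gps}
Let $d_i=|x_i-x_0^*|$ and assume that $d_i+R<cT$ for all $i$. The minimizers of $1-\varrho_\infty^2$ are exactly the points $x_0$ such that $|x_i-x_0|=d_i$ for all $i$. If the sensors are not coplanar, $x_0^*$ is the only one.
\end{proposition}

\subsection{Error bounds in terms of the initial conditions}
Let $1/p+1/p'=1$, and let $|\cdot|_p$ be the $\ell^p$ norm of $\R^3$. For $p<\infty$, we write $\|\nabla u\|_p$ for the $L^p$ norm of $|\nabla u|_p$ and set $C_p=(\int_S|\gamma|_{p'}^p\,d\Omega/4\pi)^{1/p}\leq3^{1/p'}$. For $p=\infty$, we measure $\nabla u$ in the Euclidean norm and set $C_\infty=1$.

\begin{proposition}[\cite{hnr}, Proposition 3.8]\label{prop:Lp}
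Let $p\in[1,\infty]$, $v_0\in L^p(\R^3)$ and $u_0\in W^{1,p}(\R^3)$. For all $t\in\R$,
\begin{equation}\label{eq:Lp}
\|F_t*v_0\|_p\leq|t|\,\|v_0\|_p,\qquad\|\dot F_t*u_0\|_p\leq\|u_0\|_p+C_pc|t|\,\|\nabla u_0\|_p.
\end{equation}
Hence, if $w$ and $\tilde m$ are the waves of speed $c$ with data $(u_0,v_0)$ and $(\tilde u_0,\tilde v_0)$,
\begin{equation*}
\|w(\cdot,t)-\tilde m(\cdot,t)\|_p\leq|t|\,\|v_0-\tilde v_0\|_p+\|u_0-\tilde u_0\|_p+C_pc|t|\,\|\nabla(u_0-\tilde u_0)\|_p.
\end{equation*}
\end{proposition}

In \cite{hnr}, the last bound is applied with $\tilde m$ the regression estimate of $w$.

\section{Conclusion and perspectives}\label{sec:conclusion}
The stationary and radial kernels of \cite{hnr} are two readings of the product formula \eqref{eq:product}. In the first, its two parameters are the observation times. In the second, one of them is the travel time $r/c$ from the center of symmetry to the observation point. This explains why both results involve only a sum and a difference of two radii.

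For smooth $\psi$, the proof of \eqref{eq:product} uses only \eqref{eq:green}, so it applies to the Green's function in any dimension. What is particular to $\R^3$ is that this Green's function is a uniform measure on a sphere. In the plane, which is mentioned in \cite{hnr} as a case of practical interest, the same formula (see \cite{balan}) is thus a natural starting point for building stationary priors.

\appendix
\section{Appendix}
\subsection{Convolutions and two textbook facts}\label{app:facts}
For compactly supported finite signed measures $\mu,\nu$ and locally bounded Borel functions $\psi,k$, we use the definitions
\begin{gather*}
(\mu*\psi)(x)=\int\psi(x-y)\,\mu(dy),\qquad\langle\mu*\nu,\psi\rangle=\iint\psi(y+y')\,\mu(dy)\nu(dy'),\\
[(\mu\otimes\nu)*k](x,x')=\iint k(x-y,x'-y')\,\mu(dy)\nu(dy').
\end{gather*}
The closed forms rest on two standard facts (\cite{evans}, Section 2.4.1), whose proofs we include.

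\medskip
\noindent\emph{The measures \eqref{eq:Ft} satisfy \eqref{eq:green}.}
The initial values are read on \eqref{eq:Ft}. For smooth $\psi$, let $m_\psi(\rho)=\int_S\psi(\rho\gamma)\,d\Omega/4\pi$. The divergence theorem on $B(0,\rho)$ gives $\rho^2m_\psi'(\rho)=\int_0^\rho s^2m_{\Delta\psi}(s)\,ds$. Differentiating and dividing by $\rho$, we get $(\rho m_\psi)''=\rho m_{\Delta\psi}$ for $\rho>0$, hence for all $\rho$ as both sides are odd. Since $\langle F_t,\psi\rangle=t\,m_\psi(ct)$, this says that $\partial_t^2\langle F_t,\psi\rangle=c^2\langle F_t,\Delta\psi\rangle$.

\medskip
\noindent\emph{D'Alembert's formula.}
If $u\in C^2(\R^2)$ satisfies $\partial_t^2u=\partial_{t'}^2u$ and $u(\cdot,0)=0$, then
\begin{equation}\label{eq:dalembert}
u(t,t')=\frac12\int_{t-t'}^{t+t'}\partial_{t'}u(s,0)\,ds.
\end{equation}
Indeed, the mixed derivative of $u$ in the variables $t\pm t'$ vanishes, so $u=A_+(t+t')+A_-(t-t')$. At $t'=0$ we find $A_-=-A_+$ and $2A_+'=\partial_{t'}u(\cdot,0)$.

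\subsection{Proofs of the closed forms}

\begin{proof}[Proof of Proposition \ref{prop:product}]
For smooth $\psi$, the function
\begin{equation*}
u(t,t')=\langle F_t*F_{t'},\psi\rangle=\iint\psi(y+y')\,F_t(dy)F_{t'}(dy')
\end{equation*}
is smooth on $\R^2$ by \eqref{eq:Ft}. Applying \eqref{eq:green} to either factor gives
\begin{equation*}
\partial_t^2u=c^2\langle F_t*F_{t'},\Delta\psi\rangle=\partial_{t'}^2u,\qquad u(t,0)=0,\qquad\partial_{t'}u(t,0)=\langle F_t,\psi\rangle.
\end{equation*}
Thus \eqref{eq:product} is \eqref{eq:dalembert}. Each side of \eqref{eq:product} is the integral of $\psi$ against a compactly supported finite measure. These two measures agree on smooth functions, so they are equal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
$(i)$ By definition, $\kvw(z,z')=\iint k_S(x-x'-y+y')\,F_t(dy)F_{t'}(dy')$. Replacing $y'$ by $-y'$, which preserves $F_{t'}$, gives \eqref{eq:stat_kernel}.

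$(ii)$ Both $F_t*F_{t'}$ and \eqref{eq:density} are symmetric in $(t,t')$ and odd in each time, so we may take $t\geq t'\geq0$. With $\rho=cs$ in \eqref{eq:product} and $dh=\rho^2d\rho\,d\Omega$,
\begin{equation*}
\langle F_t*F_{t'},\psi\rangle=\frac1{8\pi c^2}\int_{R_1}^{R_2}\!\!\int_S\psi(\rho\gamma)\,\rho\,d\Omega\,d\rho=\int_{R_1\leq|h|\leq R_2}\frac{\psi(h)}{8\pi c^2|h|}\,dh.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:radial}]
Take $x_0=0$, and let $g(y)=f(|y|^2)$ with $f$ Borel and locally bounded. Both $g$ and $F_t*g$ are radial, hence constant on the sphere which carries any given $F_s$. The product formula at times $(r/c,t)$ therefore reads
\begin{equation*}
\frac rc\,(F_t*g)(x)=\langle F_{r/c},F_t*g\rangle=\langle F_{r/c}*F_t,g\rangle=\frac12\int_{r/c-t}^{r/c+t}s\,f(c^2s^2)\,ds.
\end{equation*}
With $a=c^2s^2$, this becomes
\begin{equation*}
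(F_t*g)(x)=\frac1{4cr}\int_{(r-ct)^2}^{(r+ct)^2}f(a)\,da.
\end{equation*}
Using it in each of the two variables of $\kv$, we obtain for all real $t,t'$
\begin{equation}\label{eq:signed}
[(F_t\otimes F_{t'})*\kv](x,x')=\frac1{16c^2rr'}\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'K_{\mathrm v}\big((r+\varepsilon ct)^2,(r'+\varepsilon'ct')^2\big).
\end{equation}
The same identity holds for $\ku$. As $\ku^0$ is continuous, we may apply $\partial_t\partial_{t'}$ to it at every $(t,t')$, and the term of index $(\varepsilon,\varepsilon')$ in the sum becomes
\begin{equation*}
4c^2(r+\varepsilon ct)(r'+\varepsilon'ct')\,\ku^0\big((r+\varepsilon ct)^2,(r'+\varepsilon'ct')^2\big).
\end{equation*}
Expression \eqref{eq:signed} is odd in each time and its mixed derivative is even. Written with $|t|$ and $|t'|$, they are \eqref{eq:radial_v} and \eqref{eq:radial_u}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compact}]
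The first function in \eqref{eq:truncated} is the integral of $\kv^0\ind_{[0,R_{\mathrm v}^2]^2}$ over $[0,a]\times[0,a']$, and the second one is continuous. Apply Proposition \ref{prop:radial}.
\end{proof}

\subsection{Proofs of the point source limits and error bounds}

\begin{proof}[Proof of Proposition \ref{prop:point}]
The convolution is Borel, bounded and compactly supported, hence integrable. The function $\Psi(y,y')=\iint\psi(y+h,y'+h')\,F_t(dh)F_{t'}(dh')$ is continuous, and by Fubini's theorem
\begin{equation*}
\int_{\R^3\times\R^3}\psi\,\big[(F_t\otimes F_{t'})*k^R_{x_0}\big]=\frac1{|B|^2}\int_{B\times B}k\,\Psi.
\end{equation*}
This average of a continuous function tends to $k(x_0,x_0)\Psi(x_0,x_0)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lik}]
Write $a=\|G_{x_0}\|^2$ and $\varrho=\varrho(x_0)$. The matrix $K+\lambda I_n$ acts as $\lambda+a$ on the span of $G_{x_0}$, and as $\lambda$ on its orthogonal complement. The components of $W$ in these two spaces have squared norms $\varrho^2\|W\|^2$ and $(1-\varrho^2)\|W\|^2$. Hence
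\begin{equation}\label{eq:exact}
\begin{gathered}
\lambda\Lreg(x_0,\lambda)=\|W\|^2(1-\varrho^2)+n\lambda\log\lambda+\lambda E,\\
E=\frac{\varrho^2\|W\|^2}{\lambda+a}+\log\Big(1+\frac a\lambda\Big).
\end{gathered}
\end{equation}
By \eqref{eq:Ft}, we have $a\leq nM$ with $M=T^2\|\varphi_R\|_\infty^2$, whatever $x_0$. Thus $E=0$ if $a=0$, and otherwise
\begin{equation*}
0\leq E\leq\|W\|^2/a+\log(1+nM/\lambda).
\end{equation*}
This proves $(i)$. For $(ii)$, the signals are continuous in $t$, so by Riemann sums
\begin{equation*}
\frac{\|W\|^2}N\to\frac{\|I_{\mathrm w}\|_{L^2}^2}T,\qquad\frac aN\to\frac{\|I_{x_0}\|_{L^2}^2}T>0,\qquad\varrho\to\varrho_\infty(x_0).
\end{equation*}
The same bound now gives $E=O(\log N)$, and it remains to divide \eqref{eq:exact} by $N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gps}]
For $t>0$, equation \eqref{eq:Ft} shows that $f_t^R(y)\neq0$ if and only if $\big||y|-ct\big|<R$. The support of the $i$th component of $I_{x_0}$, if not empty, therefore ends at time $\min\big(T,(|x_i-x_0|+R)/c\big)$. For $I_{\mathrm w}$, this support is not empty and ends at $(d_i+R)/c<T$.

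By the Cauchy--Schwarz inequality, $1-\varrho_\infty(x_0)^2\geq0$, with equality exactly when $I_{x_0}$ is a nonzero multiple of $I_{\mathrm w}$. In that case the supports agree, so $|x_i-x_0|=d_i$ for all $i$. Conversely, these equalities give $I_{x_0}=I_{\mathrm w}$ because $f_t^R$ is radial. If they hold at some $x_0\neq x_0^*$, all the sensors lie in the bisecting plane of $x_0$ and $x_0^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Lp}]
By \eqref{eq:Ft} and its time derivative, we have in the sense of distributions
\begin{equation*}
F_t*v_0=t\int_Sv_0(\cdot-ct\gamma)\frac{d\Omega}{4\pi},\qquad\dot F_t*u_0=\int_S\big(u_0-ct\,\gamma\cdot\nabla u_0\big)(\cdot-ct\gamma)\frac{d\Omega}{4\pi}.
\end{equation*}
Translations preserve $L^p$ norms. By Minkowski's integral inequality, \eqref{eq:Lp} follows once the mean of $\|\gamma\cdot\nabla u_0\|_p$ over $S$ is bounded by $C_p\|\nabla u_0\|_p$. For $p=\infty$, this is the Cauchy--Schwarz inequality. For $p<\infty$, H\"older's inequality gives $\|\gamma\cdot\nabla u_0\|_p\leq|\gamma|_{p'}\|\nabla u_0\|_p$, and the mean of $|\gamma|_{p'}$ is at most $C_p$. The bound on $w-\tilde m$ follows by linearity.
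\end{proof}

\end{document}
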